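# A Riemannian rank-adaptive method that computes approximate local minimizers in low-rank optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper strengthens the convergence guarantee of rank-adaptive optimization from approximate criticality to approximate local minimality. Let $f$ have a Lipschitz gradient and a Lipschitz Hessian, with known constants, and be bounded below on the $m\times n$ matrices of rank at most $k$. We give a deterministic rank-adaptive method that returns a strict local minimizer, on that set, of a function whose gradient and Hessian at the output are within $\epsilon$ and $\gamma$ of those of $f$. For $\gamma$ of order $\sqrt\epsilon$, it takes $O(k\epsilon^{-2}\log^2(1/\epsilon))$ iterations of standard linear algebra. The bound does not depend on $m$, on $n$, or on the distance to matrices of lower rank. A variant needs $O(\epsilon^{-3/2})$ evaluations of the derivatives, which is optimal. With problem-dependent constants, the results extend to submanifolds transversal to the fixed-rank manifolds, for $C^3$ costs with a compact sublevel set. For weighted low-rank approximation with a positive definite weight, the method computes an exact local minimizer for slightly perturbed data.

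**Keywords:** low-rank optimization; rank-adaptive method; fixed-rank manifold; second-order optimality; worst-case complexity; backward error

## 1 Introduction

The subject of this paper is the problem

$$\min_{X\in\mathcal M_{\le k}} f(X),\qquad \mathcal M_{\le k}:=\{X\in\mathcal M\mid \operatorname{rank}X\le k\},\tag{1}$$

where $\mathcal M$ is a submanifold of $\mathbb R^{m\times n}$ and $1\le k\le\min(m,n)$. We write $\mathcal M_r$ for the set of matrices of rank $r$ in $\mathcal M$, and $\chi(X)$ for the norm of the projection of the negative gradient onto the tangent cone to $\mathcal M_{\le k}$ at $X$. A point is *critical*, or Bouligand stationary, if $\chi(X)=0$.

Zhou, Huang, Gallivan, Van Dooren and Absil [ZHG+16] proposed to alternate Riemannian optimization on $\mathcal M_r$ with changes of $r$. Their main result, Theorem 2, states that $\liminf_j\chi(X_j)=0$. Their Theorem 3 bounds this limit inferior when a threshold $\epsilon_2>0$ is used to keep the rank low. These results give no rate and do not exclude saddle points. They also rest on a Lipschitz assumption on the lifted cost which no rank-related retraction satisfies for all analytic costs [OGA23, Prop. 7.21].

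The first-order theory has since advanced considerably. Levin, Kileel and Boumal [LKB23] showed that $\chi(X_j)\to0$ does not force the limit to be critical. Methods whose accumulation points are critical are now known [OGA22, OA23, OW24], also under additional equality constraints [WXL26].

The second-order theory is less complete. Second-order methods on a smooth parameterization give first-order guarantees for (1) [HLB20, LKB23, RB24], and second-order guarantees at points of rank exactly $k$ [YGY25]. They can stop at a local maximizer: for $f(X)=\cos\|X\|$, the origin is critical, and the factorized cost has zero gradient and zero Hessian at the zero factors. Riemannian complexity bounds such as those of [BAC19] need uniform constants, which are unavailable because the curvature of $\mathcal M_k$ is unbounded. The high-order bounds of [CGT20] allow general feasible sets, but involve global minimization of Taylor models over parts of those sets. Finally, Yang, Gao and Yuan [YGY25] proved that checking second-order optimality for (1) is NP-hard, because of the points of rank less than $k$.

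We show that this obstruction disappears once a small backward error is allowed. Let $\mathcal M=\mathbb R^{m\times n}$, and let $f$ be bounded below on $\mathcal M_{\le k}$ with Lipschitz gradient and Hessian.

- With $\epsilon_2=0$, our method returns a strict local minimizer of a nearby problem on $\mathcal M_{\le k}$. Up to a factor $k$ and a squared logarithm, the iteration bound has the form familiar from unconstrained gradient descent with negative curvature steps. With $\epsilon_2>0$ the method may stop at a rank $r<k$, with the same guarantee on $\mathcal M_{\le r}$ and a bound on $\chi$ (Theorem 5).
- When the tolerances are driven to zero, $\chi(X_j)\to0$. Every accumulation point is critical and has a positive semidefinite Hessian on its fixed-rank manifold (Theorem 7).
- A variant needs only the optimal order of evaluations of $f$ and its derivatives, and solves no NP-hard subproblem (Theorem 8).

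Theorem 9 transfers these results to transversal submanifolds, such as the Frobenius sphere. To our knowledge, these are the first second-order complexity bounds for (1) that cover general smooth costs, use tractable steps, and assume nothing about singular values. The price is more smoothness than in [ZHG+16], known Lipschitz constants, and a different rank update.

The main new device is a bounded, entropy-like function of the singular values that is *subtracted* from $f$. Its convexity grows like $1/\sigma$ at a small singular value $\sigma$, which compensates for the curvature of $\mathcal M_r$. A regularizer that keeps iterates away from lower ranks appears, for an asymptotic first-order analysis, in [Van13, §4.1]. That generic linear perturbations remove degeneracy is known qualitatively [DIL16].

Section 2 fixes the setting. Section 3 describes the method and Section 4 analyzes it. Section 5 discusses implementation, Section 6 treats weighted low-rank approximation, and Section 7 concludes.

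## 2 Notation, Definitions, and Standing Assumptions

We use the Frobenius inner product $\langle\cdot,\cdot\rangle$, its norm $\|\cdot\|$, and the spectral norm $\|\cdot\|_2$. Hessians are measured in the operator norm induced by $\|\cdot\|$. The restriction of $f$ to $\mathcal M_r$ is $f_r$.

**Definition 1 (approximate local minimizer).** A point $X\in\mathcal M_{\le r}$ is an *$(\epsilon,\gamma)$-local minimizer* of $f$ on $\mathcal M_{\le r}$ if there is a matrix $C$ with $\|C\|\le\epsilon$, called the *tilt*, such that $X$ is a local minimizer on $\mathcal M_{\le r}$ of

$$Y\mapsto f(Y)+\langle C,Y-X\rangle+\tfrac\gamma2\|Y-X\|^2.\tag{2}$$

For $r=k$ this implies $\chi(X)\le\epsilon$. Indeed, a projection $\eta$ of the negative gradient onto the tangent cone satisfies $\|\eta\|^2=-\mathrm Df(X)[\eta]$ [ZHG+16, Lemma 1], and local minimality gives $\mathrm Df(X)[\eta]+\langle C,\eta\rangle\ge0$.

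The following assumption is in force everywhere except in Section 4.4.

**Assumption 1.** *$\mathcal M=\mathbb R^{m\times n}$. The function $f$ is $C^2$ on $\mathbb R^{m\times n}$, $\|\nabla^2f\|\le L$, and $\nabla^2f$ is $\rho$-Lipschitz, with $L,\rho>0$. Moreover, $f\ge f_{\rm low}$ on $\mathcal M_{\le k}$.*

For $X\in\mathcal M_r$, let $X=U\Sigma V^T=\sum_{i\le r}\sigma_iu_iv_i^T$ be a compact singular value decomposition (SVD), with $\sigma_1\ge\dots\ge\sigma_r>0$. The normal part of the gradient is

$$G_\perp(X):=(I-UU^T)\nabla f(X)(I-VV^T)=\nabla f(X)-\operatorname{grad}f_r(X).$$

By [SU15, Cor. 3.3],

$$\chi(X)^2=\|\operatorname{grad}f_r(X)\|^2+\sum_{i=1}^{k-r}\sigma_i(G_\perp(X))^2.\tag{3}$$

If $c$ is a $C^2$ curve in $\mathcal M_r$ with $c(0)=X$ and $c'(0)=\eta$, the standard formula for embedded submanifolds reads

$$\operatorname{Hess}f_r(X)[\eta,\eta]=\nabla^2f(X)[\eta,\eta]+\langle G_\perp(X),c''(0)\rangle.\tag{4}$$

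For $r=0$ the tangent space is $\{0\}$ and $G_\perp=\nabla f$.

## 3 A Riemannian Rank-Adaptive Algorithm

### 3.1 Algorithm description

The user chooses tolerances $\epsilon>0$ and $\gamma\in(0,L]$, and a rank threshold $\epsilon_2\ge0$. Put

$$\Lambda=\log\frac{40L}{\gamma},\qquad \mu=\frac{\epsilon}{2\Lambda\sqrt k},\qquad s_0=\frac{\mu}{4L},\qquad\lambda=\frac{\epsilon_2^2}{4L}.$$

Define $\psi:[0,\infty)\to[0,\infty)$ by $\psi(0)=0$ and

$$\psi'(s)=\max\Big\{0,\ \mu\big(1+\log(1+s/s_0)\big)-\frac{\gamma s}{4}\Big\}.$$

The method decreases the merit function

$$\Phi(X)=f(X)-p(X)+\lambda\operatorname{rank}X,\qquad p(X)=\sum_i\psi(\sigma_i(X)).$$

At $X\in\mathcal M_r$ it uses the tangent vectors

$$J=U\psi'(\Sigma)V^T,\qquad \xi=\operatorname{grad}f_r(X)-J.$$

Algorithm 1 follows a direction of negative curvature along a parabola obtained from balanced factors. Trying both signs, as in [CDHS17], cancels the terms of odd order.

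> **Algorithm 1** Two-sided curvature step
>
> **Require:** $X\in\mathcal M_r$ and a nonzero $\eta\in\mathrm T_X\mathcal M_r$.
>
> 1. Set $\bar U=U\Sigma^{1/2}$ and $\bar V=V\Sigma^{1/2}$.
> 2. Find $Z\in\mathrm T_X\mathcal M_r$ with $\bar U\bar U^TZ+Z\bar V\bar V^T=\eta$.
> 3. Multiply $\eta$ and $Z$ by the largest common factor for which $\|\eta\|\le\gamma/(2\rho)$ and $q:=\langle Z,\eta\rangle\le s_0/16$.
> 4. Return whichever of $Y_\pm=(\bar U\pm Z\bar V)(\bar V\pm Z^T\bar U)^T$ has the smaller value of $\Phi$.

> **Algorithm 2** Second-order rank-adaptive method
>
> **Require:** $X_0\in\mathcal M_{\le k}$, $\epsilon$, $\gamma$, $\epsilon_2$. Set $X\leftarrow X_0$ and repeat the following iteration.
>
> 1. Set $r\leftarrow\operatorname{rank}X$. Optionally, replace $X$ by any point of $\mathcal M_r$ at which $\Phi$ is not larger.
> 2. **If** $r\ge1$ and $\Phi(X-\sigma_ru_rv_r^T)\le\Phi(X)$, set $X\leftarrow X-\sigma_ru_rv_r^T$.
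> 3. **Else if** $\|\xi\|>\mu/8$, let $\zeta$ be whichever of $UU^T\xi$ and $\xi VV^T$ has the larger norm, and set $X\leftarrow X-\zeta/(2L)$.
> 4. **Else if** $r\ge1$ and $\sigma_r<s_0$, set $X\leftarrow X-2s_0u_rv_r^T$.
> 5. **Else if** $r<k$ and $g:=\|G_\perp(X)\|_2\ge\epsilon_2$, choose unit vectors $u,v$ with $U^Tu=0$, $V^Tv=0$ and $u^TG_\perp(X)v=g$, and set $X\leftarrow X-\frac{g+\mu}{2L}uv^T$.
> 6. **Else if** some nonzero $\eta\in\mathrm T_X\mathcal M_r$ satisfies $\operatorname{Hess}f_r(X)[\eta,\eta]\le-\gamma\|\eta\|^2$, set $X\leftarrow$ Algorithm 1$(X,\eta)$.
> 7. **Else** return $X$.

Line 1 leaves room for any fixed-rank Riemannian solver, as in [ZHG+16]. The analysis neither needs it nor counts its cost. Lines 2 and 5 decrease and increase the rank. Line 3 is the retraction-free step of [SU15], applied to $f-p$. Line 4 moves a small singular value through zero.

### 3.2 Termination analysis

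We first check that Algorithm 1 is well defined. Complete $(u_i)$ and $(v_j)$ to orthonormal bases and put $\sigma_i=0$ for $i>r$. The matrices $u_iv_j^T$ with $\min(i,j)\le r$ form an orthonormal basis of $\mathrm T_X\mathcal M_r$. They are eigenvectors of the operator in line 2, with eigenvalues $\sigma_i+\sigma_j\ge\sigma_r$. Hence $Z$ exists and is unique, and

$$q=\|Z^T\bar U\|^2+\|Z\bar V\|^2\ge\sigma_r\|Z\|^2,\qquad Y_\pm=X\pm\eta+Q,\qquad Q:=Z\bar V\bar U^TZ.$$

Algorithm 1 is called only when $\sigma_r\ge s_0$. Since $q\le s_0/16$ and $q\le\|Z\|\|\eta\|$, we then have

$$\|Z\|\le\tfrac14,\qquad\|Q\|\le\tfrac q2\le\tfrac18\|\eta\|.\tag{5}$$

The first lemma shows that $p$ is a small perturbation.

**Lemma 1.** *On $\mathcal M_{\le k}$ we have $\|J\|\le\epsilon/2$ and $0\le p\le\epsilon^2/\gamma$.*

*Proof.* Apply $1+\log y\le\log a+y/a$ with $y=1+s/s_0$ and $a=32L/\gamma\ge32$. Since $\log a+1/a\le\Lambda$, this gives

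$$0\le\psi'(s)\le\max\{0,\ \mu\Lambda-\gamma s/8\}.$$

Thus $\|J\|\le\sqrt k\,\mu\Lambda=\epsilon/2$ and $\psi\le4(\mu\Lambda)^2/\gamma=\epsilon^2/(k\gamma)$. □

The next lemma is the key estimate. Its proof begins with the double-sum argument used for Klein's trace inequality.

**Lemma 2.** *For $X\in\mathcal M_r$ and $Y\in\mathbb R^{m\times n}$, let*

$$D(Y)=p(Y)-p(X)-\langle J,Y-X\rangle+\tfrac\gamma8\|Y-X\|^2.$$

*Then $D(Y)\ge0$. If $\sigma_r\ge s_0$, the points $Y_\pm$ of Algorithm 1 have rank $r$ and satisfy $D(Y_\pm)\ge\mu q/8$.*

*Proof. Step 1: a scalar inequality.* Let $\varphi(x)=\psi(|x|)+\gamma x^2/8$, with the convention $\varphi'(0)=0$. Then $\varphi'$ is odd, and for $t>0$,

$$\varphi'(t)=\max\{\gamma t/4,\ \mu(1+\log(1+t/s_0))\}.$$

Where the first term is the larger one, we have $\gamma/4\ge\mu/t$. Therefore $\varphi''(t)\ge\mu/(|t|+s_0)$ almost everywhere. The function $\varphi'$ is Lipschitz on each open half-line, and $\varphi'(0^-)<\varphi'(0)<\varphi'(0^+)$. Integrating twice gives, for all real $x,y$,

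$$\varphi(y)-\varphi(x)-\varphi'(x)(y-x)\ge\frac{\mu\,(y-x)^2}{2(|x|+|y|+s_0)}.\tag{6}$$

*Step 2: passage to matrices.* Write $\widehat B=\begin{bmatrix}0&B\\B^T&0\end{bmatrix}$ for any $m\times n$ matrix $B$, and let $E=Y-X$. Let $(x_i,a_i)$ and $(y_j,b_j)$ be complete orthonormal systems of eigenpairs of $\widehat X$ and $\widehat Y$.

The nonzero eigenvalues of $\widehat Y$ are plus and minus the nonzero singular values of $Y$. Hence $\operatorname{tr}\varphi(\widehat Y)=2p(Y)+\gamma\|Y\|^2/4$, and likewise for $X$. Also, $\varphi'(\widehat X)=\widehat J+\gamma\widehat X/4$. It follows that

$$2D(Y)=\sum_{i,j}(a_i^Tb_j)^2\big[\varphi(y_j)-\varphi(x_i)-\varphi'(x_i)(y_j-x_i)\big].$$

Since $a_i^T\widehat Eb_j=(y_j-x_i)\,a_i^Tb_j$, inequality (6) yields

$$D(Y)\ge\frac\mu4\sum_{i,j}\frac{(a_i^T\widehat Eb_j)^2}{w_{ij}}\ge0,\qquad w_{ij}:=|x_i|+|y_j|+s_0.$$

*Step 3: testing against $Z$.* We have $\sum_{i,j}(a_i^T\widehat Zb_j)(a_i^T\widehat Eb_j)=2\langle Z,E\rangle$ and

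$$\sum_{i,j}w_{ij}(a_i^T\widehat Zb_j)^2=q_X+q_Y+2s_0\|Z\|^2,$$

where

$$q_Y:=\operatorname{tr}\big(Z^T(YY^T)^{1/2}Z\big)+\operatorname{tr}\big(Z(Y^TY)^{1/2}Z^T\big).$$

Here $q_X=q$ and $s_0\|Z\|^2\le q$. The Cauchy–Schwarz inequality gives

$$D(Y)\ge\frac{\mu\,\langle Z,E\rangle^2}{3q+q_Y}.\tag{7}$$

*Step 4: the points $Y_\pm$.* Let $Y=Y_\pm=\bar U_\pm\bar V_\pm^T$, where $\bar U_\pm=\bar U\pm Z\bar V$ and $\bar V_\pm=\bar V\pm Z^T\bar U$. By (5),

$$|\langle Z,E\rangle|\ge q-\|Z\|\|Q\|\ge7q/8.$$

For $w\in\mathbb R^r$ we have $\|\bar Uw\|=\|\bar Vw\|$. By (5), both $\|\bar U_\pm w\|$ and $\|\bar V_\pm w\|$ lie between $3/4$ and $5/4$ times this number. So $Y$ has rank $r$, and $\bar V_\pm^T\bar V_\pm\preceq(5/3)^2\,\bar U_\pm^T\bar U_\pm$. Hence

$$YY^T\preceq\big(\tfrac53\bar U_\pm\bar U_\pm^T\big)^2.$$

The square root is operator monotone [Bha97, Ch. V], so $(YY^T)^{1/2}\preceq\frac53\bar U_\pm\bar U_\pm^T$. Symmetrically, $(Y^TY)^{1/2}\preceq\frac53\bar V_\pm\bar V_\pm^T$.

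The pair $(Z^T\bar U,Z\bar V)$ has norm $\sqrt q$. The pair $(Z^T\bar U_\pm,Z\bar V_\pm)$ differs from it by $\pm(Z^TZ\bar V,ZZ^T\bar U)$, which has norm at most $\sqrt q/4$. Therefore $q_Y\le\frac53(\frac54)^2q\le3q$. Now (7) gives $D(Y)\ge\frac{49}{384}\mu q\ge\mu q/8$. □

**Lemma 3.** *Each step in lines 3–6 of Algorithm 2 stays in $\mathcal M_{\le k}$ and decreases $\Phi$ by at least*

$$\tau:=\min\Big\{\frac{\mu^2}{2048L},\ \frac{\gamma^3}{16\rho^2}\Big\}.$$

*Only line 5 increases the rank, and it does so by one.*

*Proof.* Write $G_\perp=G_\perp(X)$, so that $\nabla f(X)-J=\xi+G_\perp$. From $D\ge0$ and $\gamma\le L$ we obtain, for all $Y$,

$$(f-p)(Y)\le(f-p)(X)+\langle\xi+G_\perp,Y-X\rangle+L\|Y-X\|^2.\tag{8}$$

*Line 3.* The step does not enlarge the column space, or does not enlarge the row space, so the rank does not increase. Since $\xi$ is tangent, $\langle\xi+G_\perp,\zeta\rangle=\|\zeta\|^2\ge\|\xi\|^2/2$. By (8), the decrease is at least $\|\zeta\|^2/(4L)\ge\mu^2/(512L)$.

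*Line 4.* The singular value $\sigma_r$ is replaced by $2s_0-\sigma_r>\sigma_r$. So the rank is unchanged and $p$ does not decrease. Moreover,

$$u_r^T\nabla f(X)v_r=\psi'(\sigma_r)+u_r^T\xi v_r\ge\mu-\gamma s_0/4-\mu/8\ge\mu/2.$$

Hence $f$ decreases by at least $\mu s_0-2Ls_0^2=\mu^2/(8L)$.

*Line 5.* A singular value $s=(g+\mu)/(2L)$ is appended, so $p$ increases by $\psi(s)\ge\mu s-\gamma s^2/8$. The change in $f$ is at most $-gs+Ls^2/2$. Since $g\ge\epsilon_2$, the change in $\Phi$ is at most

$$\lambda-(g+\mu)s+Ls^2=\frac{\epsilon_2^2-(g+\mu)^2}{4L}\le-\frac{\mu^2}{4L}.$$

*Line 6.* Here $\sigma_r\ge s_0$ and $\|\xi\|\le\mu/8$. Let $H=\nabla^2f(X)$. When the Taylor expansions for $Y_+$ and $Y_-$ are added, the terms that are odd in $\eta$ cancel:

$$f(Y_+)+f(Y_-)-2f(X)\le2\langle\nabla f(X),Q\rangle+H[\eta,\eta]+H[Q,Q]+\tfrac\rho3(\|\eta\|+\|Q\|)^3.$$

By (5) and $\|\eta\|\le\gamma/(2\rho)$, the last term is at most $\frac\rho2\|\eta\|^3\le\frac\gamma4\|\eta\|^2$. Lemma 2 gives

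$$p(Y_+)+p(Y_-)-2p(X)\ge2\langle J,Q\rangle+\tfrac{\mu q}4-\tfrac\gamma4(\|\eta\|^2+\|Q\|^2).$$

The curve $X+t\eta+t^2Q=(\bar U+tZ\bar V)(\bar V+tZ^T\bar U)^T$ lies in $\mathcal M_r$ for small $t$. So (4) gives $H[\eta,\eta]+2\langle G_\perp,Q\rangle\le-\gamma\|\eta\|^2$. Combining these estimates, we get

$$\Phi(Y_+)+\Phi(Y_-)-2\Phi(X)\le-\tfrac\gamma2\|\eta\|^2-\tfrac{\mu q}4+2\langle\xi,Q\rangle+\tfrac{5L}4\|Q\|^2.$$

By (5), $2\langle\xi,Q\rangle\le\mu q/8$. Since $Lq\le\mu/64$, we also have $\frac{5L}4\|Q\|^2\le\mu q/16$. The better of the two points therefore decreases $\Phi$ by at least

$$\tfrac\gamma4\|\eta\|^2+\tfrac{\mu q}{32}.$$

By the scaling in Algorithm 1, either $\|\eta\|=\gamma/(2\rho)$ or $q=\mu/(64L)$. In both cases the decrease is at least $\tau$. □

## 4 Convergence Analysis

We need one preliminary fact about Definition 1. Its second inequality adapts an argument of [HLB20].

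**Lemma 4.** *Let $r\ge1$, let $X$ be an $(\epsilon,\gamma)$-local minimizer on $\mathcal M_{\le r}$ with tilt $C$, and let $G=\nabla f(X)+C$. For all $P_1\in\mathbb R^{m\times m}$ and $P_2\in\mathbb R^{n\times n}$, with $\eta=P_1X+XP_2$,*

$$\nabla^2f(X)[\eta,\eta]+2\langle G,P_1XP_2\rangle\ge-\gamma\|\eta\|^2.\tag{9}$$

*Moreover, $\|G\|_2\le(L+\gamma)\,\sigma_r(X)$.*

*Proof.* Differentiating (2) twice along $(I+tP_1)X(I+tP_2)$ gives (9).

If $\operatorname{rank}X<r$, all lines $X+tuv^T$ are feasible, so $G=0$. Otherwise $G$ is normal to $\mathcal M_r$. If $G\neq0$, its leading singular vectors $u,v$ then satisfy $U^Tu=0$ and $V^Tv=0$. Take $P_1=-uu_r^T$ and $P_2=v_rv^T$. Then $\|\eta\|^2=2\sigma_r^2$ and $\langle G,P_1XP_2\rangle=-\sigma_r\|G\|_2$, and (9) gives the claim. □

### 4.1 Convergence analysis with fixed tolerances

The following theorem is the main result.

**Theorem 5.** *Under Assumption 1, let $\epsilon>0$, $0<\gamma\le L$, $\epsilon_2\ge0$, and*

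$$\Delta=f(X_0)-f_{\rm low}+\epsilon^2/\gamma+\lambda\operatorname{rank}X_0.$$

*Algorithm 2 stops after at most*

$$1+k+\Delta\max\Big\{\frac{2^{14}\,kL}{\epsilon^2}\log^2\frac{40L}\gamma,\ \frac{32\rho^2}{\gamma^3}\Big\}\tag{10}$$

*iterations. Its output $X$, of rank $r$, has the following properties.*

1. *$\|\operatorname{grad}f_r(X)\|\le\epsilon$ and $\operatorname{Hess}f_r(X)\succ-\gamma I$. With $C=-\operatorname{grad}f_r(X)$, the point $X$ is a strict local minimizer of (2) on $\mathcal M_{\le r}$.*
2. *Either $r=k$ or $\|G_\perp(X)\|_2<\epsilon_2$. Hence $\chi(X)^2\le\epsilon^2+(k-r)\epsilon_2^2$.*
3. *$f(X)+\lambda r\le f(X_0)+\lambda\operatorname{rank}X_0+\epsilon^2/\gamma$.*
4. *If $r\ge1$, then $\sigma_r(X)\ge\max\{s_0,\ \epsilon_2/(3L)\}$.*

*In particular, if $\epsilon_2=0$, then $r=k$ and $X$ is an $(\epsilon,\gamma)$-local minimizer of $f$ on $\mathcal M_{\le k}$.*

*Proof.* The merit function never increases, and by Lemma 1 its total decrease is at most $\Delta$. By Lemma 3, lines 3–6 take at most $\Delta/\tau$ steps. Each step in line 2 lowers the rank by one, so there are at most $k+\Delta/\tau$ of them. Counting the final iteration gives $1+k+2\Delta/\tau$, which is (10).

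At termination, all the tests in lines 2–6 fail. Lemma 1 and line 3 give $\|\operatorname{grad}f_r(X)\|\le\epsilon/2+\mu/8\le\epsilon$, and line 6 gives the Hessian bound.

The tilt $C$ is tangent, so adding it does not change $G_\perp(X)$. By (4), the restriction of (2) to $\mathcal M_r$ has zero gradient at $X$ and Hessian $\operatorname{Hess}f_r(X)+\gamma I\succ0$. Since $\mathcal M_{\le r}$ coincides with $\mathcal M_r$ near $X$, property 1 follows.

Property 2 follows from line 5 and (3). Property 3 follows from $\Phi(X)\le\Phi(X_0)$ and Lemma 1.

Line 4 gives $\sigma_r\ge s_0$, and so $\|\xi\|\le\mu/8\le L\sigma_r/2$. By line 2 and (8),

$$0<\Phi(X-\sigma_ru_rv_r^T)-\Phi(X)\le-\lambda+\sigma_r\|\xi\|+L\sigma_r^2\le-\lambda+\tfrac32L\sigma_r^2.$$

Thus $\sigma_r^2>\epsilon_2^2/(6L^2)$, which proves property 4. □

The next proposition explains why a tilt is needed, and why the method moves to rank $k$ when $\epsilon_2=0$. It is a version, for Definition 1, of the hardness phenomenon found in [YGY25].

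**Proposition 6.** *Given a graph on $n$ vertices and an integer $2\le s\le n$, let $m=n$, $k=1$, $\gamma=1/n^2$, and*

$$f(X)=h(X)+2\|X\|^2-4\sqrt{1+\|X\|^2},\qquad h(X)=\Big(1-\frac1{s-1}\Big)\|X\|^2-\sum_{i\sim j}X_{ii}X_{jj},$$

*where the sum runs over ordered pairs of adjacent vertices. If the graph has no clique of size $s$, the origin is the only $(0,\gamma)$-local minimizer. Otherwise, the origin is not an $(\epsilon,\gamma)$-local minimizer for any $\epsilon\ge0$.*

*Proof.* Suppose there is no clique of size $s$. The Motzkin–Straus theorem [MS65] then gives $\sum_{i\sim j}x_ix_j\le(1-\frac1{s-1})(\sum_ix_i)^2$ for $x\ge0$. On $\mathcal M_{\le1}$ we have $\sum_i|X_{ii}|\le\|X\|$, so $h\ge0$ there. Hence $\langle\nabla f(X),X\rangle>0$ for all nonzero $X\in\mathcal M_{\le1}$, which proves the first claim.

Now let $u$ be the normalized indicator vector of a clique of size $s$. Then $h(uu^T)=-1/(s(s-1))<-\gamma$. By Lemma 4, a tilt at the origin must equal $-\nabla f(0)=0$. Since $f(X)=f(0)+h(X)+O(\|X\|^4)$, the function (2) decreases along $tuu^T$. □

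These functions satisfy Assumption 1 with $L=O(n)$, $\rho=O(1)$ and $f(0)-f_{\rm low}=O(1)$. So any $(0,\gamma)$-local minimizer decides the clique problem. So does any test for $(\epsilon,\gamma)$-local minimality at rank-deficient points.

### 4.2 Convergence analysis with vanishing tolerances

We now give the counterpart of [ZHG+16, Theorem 2].

**Theorem 7.** *Under Assumption 1, fix $\epsilon>0$, $0<\gamma\le L$ and $\epsilon_2\ge0$. For $j\ge1$, let $X_j$ be the output of Algorithm 2 started at $X_{j-1}$ with tolerances $4^{-j}\epsilon$, $2^{-j}\gamma$ and $4^{-j}\epsilon_2$. Then*

$$\chi(X_j)\le4^{-j}\sqrt{\epsilon^2+k\epsilon_2^2},\qquad f(X_j)\le f(X_0)+\epsilon^2/\gamma+k\epsilon_2^2/L.$$

*Every accumulation point $X_*$ is critical. If $s=\operatorname{rank}X_*$, then $\operatorname{Hess}f_s(X_*)\succeq0$, and $\nabla f(X_*)=0$ whenever $s<k$.*

*Proof.* The first bound is property 2 of Theorem 5. The second follows by summing property 3 over the calls.

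Pass to a subsequence with $X_j\to X_*$. If $\operatorname{rank}X_j<k$, use property 2, and otherwise use Lemma 4. In both cases,

$$\|\nabla f(X_j)\|_2\le4^{-j}\epsilon+\max\{4^{-j}\epsilon_2,\ 2L\sigma_k(X_j)\}.$$

If $s<k$, then $\sigma_k(X_j)\to0$, so $\nabla f(X_*)=0$. If $s=k$, then $X_j\in\mathcal M_k$ eventually, and $\operatorname{grad}f_k(X_*)=0$ by continuity. Either way, $X_*$ is critical and $G_\perp(X_*)=\nabla f(X_*)$.

Inequality (9) holds at every $X_j$, trivially so if $X_j=0$. Fix $P_1,P_2$ and let $j\to\infty$. The tilts tend to zero, so (4) gives $\operatorname{Hess}f_s(X_*)[\eta,\eta]\ge0$ for $\eta=P_1X_*+X_*P_2$. Every vector in $\mathrm T_{X_*}\mathcal M_s$ has this form. □

When $s<k$, the theorem does not assert nonnegative curvature on the whole tangent cone. That is the condition which Proposition 6 shows to be hard to test.

### 4.3 Number of evaluations

We now run Algorithm 2 on regularized Taylor models, in the manner of [NP06]. Let

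$$\omega(S)=\frac{4\rho\|S\|^3}{1+\rho\|S\|/L},\qquad\delta=\min\Big\{\sqrt{\frac{\epsilon}{25\rho}},\ \frac\gamma{60\rho}\Big\}.$$

> **Algorithm 3** Model-based variant
>
> For $j=0,1,\dots$:
>
> 1. Evaluate $f$, $\nabla f$ and $\nabla^2f$ at $X_j$. Let $h_j(Y)$ be the second-order Taylor polynomial of $f$ at $X_j$, plus $\omega(Y-X_j)$.
> 2. Let $X_{j+1}$ be the output of Algorithm 2 for $h_j$, started at $X_j$, with constants $9L$ and $96\rho$, tolerances $\epsilon/2$ and $\gamma/2$, and $\epsilon_2=0$.
> 3. If $\|X_{j+1}-X_j\|\le\delta$, return $X_{j+1}$.

**Theorem 8.** *Under Assumption 1, let $\epsilon>0$, $0<\gamma\le L$ and $\Delta=f(X_0)-f_{\rm low}+\epsilon^2/\gamma$. Algorithm 3 returns an $(\epsilon,\gamma)$-local minimizer of $f$ on $\mathcal M_{\le k}$ after at most*

$$1+\Delta\max\{125\sqrt\rho\,\epsilon^{-3/2},\ 60^3\rho^2\gamma^{-3}\}\tag{11}$$

*evaluations. The total number of steps in all calls to Algorithm 2 is at most an absolute constant times (10).*

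*Proof.* We first check that the calls are legitimate. Write $\omega(S)=4\rho a^3g(\|S\|/a)$ with $a=L/\rho$ and $g(t)=t^3/(1+t)$. We have $g(0)=g'(0)=0$ and $g''(t)=2-2(1+t)^{-3}$. Thus $0\le g''(t)\le\min\{2,6t\}$ and $0\le g'''\le6$.

With $t=\|x\|$ and $u=x/t$, the Hessian of $g(\|x\|)$ is $\alpha I+\beta\,u\otimes u$, where $\alpha=g'/t$ and $\beta=g''-g'/t$. Its eigenvalues are $g''$ and $g'/t$. We have $|\beta|\le6t$, $|\alpha'|=|\beta|/t\le6$ and $|\beta'|\le12$. The derivative of $u\otimes u$ has norm at most $1/t$. So this Hessian is $24$-Lipschitz. Consequently $\nabla^2\omega$ is $96\rho$-Lipschitz, and

$$\|\nabla\omega(S)\|\le12\rho\|S\|^2,\qquad\|\nabla^2\omega(S)\|\le\min\{8L,\ 24\rho\|S\|\}.$$

Let $d(S)=\min\{\rho\|S\|^3,L\|S\|^2\}$. The Taylor remainder of $f$ is at most $d(S)$ in absolute value, and $\omega\ge2d$. Hence

$$h_j(Y)\ge f(Y)+d(Y-X_j),\qquad h_j(X_j)=f(X_j).\tag{12}$$

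In particular, $h_j$ satisfies Assumption 1 with the constants in line 2.

All calls use the same function $p$, and $0\le p\le\epsilon^2/\gamma$ on $\mathcal M_{\le k}$. By (12),

$$(f-p)(X_{j+1})+d(X_{j+1}-X_j)\le(h_j-p)(X_{j+1})\le(h_j-p)(X_j)=(f-p)(X_j).$$

Since $\rho\delta\le L$, every outer iteration but the last decreases $f-p$ by at least $\rho\delta^3$. This gives (11). The same chain shows that the decreases of the functions $h_j-p$ add up to at most $\Delta$. The count in the proof of Theorem 5 therefore applies to the concatenated calls, which bounds the number of steps.

Let $X=X_{j+1}$ be the output, $C$ its tilt for $h_j$, and $e=h_j-f$. Then $\|\nabla e(X)\|\le\frac{25}2\rho\delta^2\le\epsilon/2$ and $\|\nabla^2e(X)\|\le25\rho\delta<\gamma/2$. For $Y$ near $X$ we thus have

$$e(Y)\le e(X)+\langle\nabla e(X),Y-X\rangle+\tfrac\gamma4\|Y-X\|^2.$$

Since $X$ is an $(\epsilon/2,\gamma/2)$-local minimizer of $f+e$, it is an $(\epsilon,\gamma)$-local minimizer of $f$ with tilt $C+\nabla e(X)$. □

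**Optimality.** For $\gamma\ge\sqrt{\rho\epsilon}$, the bound (11) is $O\big(1+(f(X_0)-f_{\rm low})\sqrt\rho\,\epsilon^{-3/2}\big)$ with an absolute constant. No bound independent of $L$ and $n$ has a better order.

To see this, we use the lower bound of [CDHS20]. For every deterministic algorithm there is a function $g$ on some $\mathbb R^n$, with $\rho$-Lipschitz Hessian and $g(0)-\inf g\le\Delta_0$, on which $\Omega(\Delta_0\sqrt\rho\,\epsilon^{-3/2})$ evaluations are needed to reach $\|\nabla g\|\le3\epsilon$. The functions constructed there have bounded Hessians. This settles the case $m=k=1$.

For $2\le k\le\min(m,n)$, take $L\ge\max\{\gamma,\sup\|\nabla^2g\|\}$ and

$$f(X)=g(X^Te_1)+\tfrac L2\|X'\|^2,\qquad X':=X-e_1e_1^TX.$$

Let $X$ be an $(\epsilon,\gamma)$-local minimizer. The line $X+tX'$ is feasible, so $L\|X'\|\le\epsilon$. Hence $\sigma_k(X)\le\sigma_2(X)\le\epsilon/L$. Lemma 4 now gives $\|\nabla g(X^Te_1)\|\le\|\nabla f(X)\|_2\le3\epsilon$, so the lower bound carries over.

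### 4.4 Convergence analysis on a submanifold

In this subsection, Assumption 1 is replaced by the following one.

**Assumption 2.** *$\mathcal M$ is a smooth embedded submanifold, and $\mathrm T_X\mathcal M+\mathrm T_X\mathbb R^{m\times n}_r=\mathbb R^{m\times n}$ for all $r\le k$ and $X\in\mathcal M_r$. The cost has a $C^3$ extension $f_{\rm F}$ to a neighborhood of $\mathcal M_{\le k}$ in $\mathcal M$. The set $K_0=\{X\in\mathcal M_{\le k}\mid f(X)\le f(X_0)\}$ is compact.*

Transversality is stronger than the requirement in [ZHG+16] that each $\mathcal M_r$ be a manifold. It holds for $\mathbb R^{m\times n}$, for the Frobenius sphere, and for matrices with unit-norm rows, since their normal vectors at $X$ have the form $PX$ and so are tangent to $\mathbb R^{m\times n}_r$. We remove the constraint $X\in\mathcal M$ by a variant of the constraint dissolving construction of [WXL26], which concerns first-order stationarity.

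**Theorem 9.** *Under Assumption 2, there exist constants $b,c>0$, a function $F$ on $\mathbb R^{m\times n}$ that satisfies Assumption 1 with $F(X_0)=f(X_0)$, and a continuous rank-preserving map $\pi$ from the compact set*

$$K=\{X\in\mathbb R^{m\times n}_{\le k}\mid F(X)\le f(X_0)+b\}$$

*to $\mathcal M_{\le k}$, with the following properties.*

1. *If $X\in K$ is an $(\epsilon,\gamma)$-local minimizer of $F$ on $\mathbb R^{m\times n}_{\le r}$, $r\le k$, then $\pi(X)$ is a $(c\epsilon,c(\epsilon+\gamma))$-local minimizer of $f$ on $\mathcal M_{\le r}$.*
2. *$\|\operatorname{grad}f_{\rm F}(\pi(X))\|\le c\|\nabla F(X)\|$ for $X\in K$.*
3. *Suppose $\epsilon^2/\gamma+k\epsilon_2^2/L\le b$, where $L$ is the constant of $F$. Then the outputs in Theorems 5, 7 and 8, applied to $F$, lie in $K$. For the sequence of Theorem 7, $\chi(\pi(X_j))\to0$. Every accumulation point $Y_*$ of $\pi(X_j)$ is critical for (1), and $\operatorname{Hess}f_s(Y_*)\succeq0$ for $s=\operatorname{rank}Y_*$.*

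*Proof. Construction.* On the normal bundle of $\mathcal M$, define

$$\Psi(Y,N)=(I+NY^T)\,Y\,(I+Y^TN).$$

Its differential at $(Y,0)$ maps $(\dot Y,\dot N)$ to $\dot Y+\dot NY^TY+YY^T\dot N$. Suppose that this vanishes and that $Y\in\mathcal M_r$ with $r\le k$. Taking the inner product with $\dot N$ gives $\dot NY^T=0$ and $Y^T\dot N=0$. So $\dot N$ is normal to both $\mathcal M$ and $\mathbb R^{m\times n}_r$. By transversality $\dot N=0$, and then $\dot Y=0$.

Thus $\Psi$ is a local diffeomorphism along the compact set $K_0\times\{0\}$, on which it is injective. It is therefore a diffeomorphism on a neighborhood of that set.

Choose a relatively compact open neighborhood $O$ of $K_0$ in $\mathcal M$, and $\nu>0$, so that this neighborhood contains the closure of

$$\mathcal D=\{(Y,N)\mid Y\in O,\ \|N\|<\nu\}.$$

We may also require that $f_{\rm F}$ be defined near $\overline O$ and that $\nu\|Y\|<1$ on $\overline O$. The latter ensures $\operatorname{rank}\Psi(Y,N)=\operatorname{rank}Y$. Choose $\beta>0$ with $\min_{\overline O}f_{\rm F}+\beta\nu^2>f(X_0)$, and set

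$$F_0(\Psi(Y,N))=f_{\rm F}(Y)+\beta\|N\|^2,\qquad\pi(\Psi(Y,N))=Y.$$

On the compact set $\Psi(\partial\mathcal D)\cap\mathbb R^{m\times n}_{\le k}$, either $Y\in\mathcal M_{\le k}\setminus K_0$ or $\|N\|=\nu$. Hence $F_0>f(X_0)+b$ there, for some $b>0$. So

$$K':=\{X\in\Psi(\overline{\mathcal D})\cap\mathbb R^{m\times n}_{\le k}\mid F_0(X)\le f(X_0)+b\}$$

is a compact subset of the open set $\Psi(\mathcal D)$. Take a smooth function $\theta$ with values in $[0,1]$, compactly supported in $\Psi(\mathcal D)$ and equal to $1$ near $K'$. Define

$$F=\theta F_0+(1-\theta)(f(X_0)+2b).$$

Then $K=K'$. The function $F$ is $C^3$ and constant outside a compact set, so it satisfies Assumption 1.

*Properties 1 and 2.* Let $X=\Psi(Y,N)\in K$. For $Y'\in\mathcal M$ near $Y$, let $N'$ be the orthogonal projection of $N$ onto the normal space at $Y'$, and put $\iota(Y')=\Psi(Y',N')$. The map $\iota$ preserves rank, $\iota(Y)=X$, and

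$$F(\iota(Y'))-F(X)\le f_{\rm F}(Y')-f_{\rm F}(Y),\tag{13}$$

because $\|N'\|\le\|N\|$. By smoothness and compactness there is a constant $c_1$, independent of $X$, such that near $Y$,

$$\iota(Y')-X=B(Y'-Y)+R,\qquad\|B\|\le c_1,\qquad\|R\|\le c_1\|Y'-Y\|^2,$$

with $B$ linear. Insert $\iota(Y')$ into the local minimality of $X$, with tilt $C$, and use (13). For $Y'\in\mathcal M_{\le r}$ near $Y$, this gives

$$f(Y)\le f(Y')+\langle B^*C,Y'-Y\rangle+(c_1\epsilon+2c_1^2\gamma)\|Y'-Y\|^2,$$

which is property 1. The two sides of (13) agree at $Y'=Y$, so their differentials agree there. Thus $\operatorname{grad}f_{\rm F}(Y)$ is the tangent part of $B^*\nabla F(X)$, which gives property 2.

*Property 3.* The outputs lie in $K$ by the bounds on the cost in Theorems 5 and 7, and by the monotonicity of the merit function in the proof of Theorem 8. For the sequence $X_j$, use property 1 when $\operatorname{rank}X_j=k$. Otherwise use property 2 together with Theorem 5. This gives $\chi(\pi(X_j))\to0$.

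By compactness, $Y_*=\pi(X_*)$ for an accumulation point $X_*=\Psi(Y_*,N_*)$ of $X_j$. By Theorem 7, $X_*$ is critical for $F$. Differentiating $F$ along the constant-rank curve $\Psi(Y_*,tN_*)$ at $t=1$ gives $N_*=0$. Hence $X_*=Y_*$, and $F=f_{\rm F}$ on $\mathcal M$ near this point. Curves in $\mathcal M_{\le k}$ and $\mathcal M_s$ are also curves in $\mathbb R^{m\times n}_{\le k}$ and $\mathbb R^{m\times n}_s$. So the first- and second-order conclusions of Theorem 7 pass from $F$ to $f$. □

The constants in Theorem 9 depend on $\mathcal M$, $f$ and $X_0$, and are not explicit. Evaluating $F$ requires the local inverse of $\Psi$.

## 5 Implementation Details

The iterates are stored as compact SVDs. A tangent vector is stored as

$$\eta=UMV^T+U_pV^T+UV_p^T,\qquad U^TU_p=0,\quad V^TV_p=0.$$

The equation in Algorithm 1 then has the explicit solution

$$Z=U\Big[\frac{M_{ij}}{\sigma_i+\sigma_j}\Big]_{ij}V^T+U_p\Sigma^{-1}V^T+U\Sigma^{-1}V_p^T.$$

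Every step produces the new iterate in factored form, so its SVD costs $O((m+n)(r+1)^2)$ operations. Line 5 of Algorithm 2 needs one leading singular triplet. Line 6 needs the smallest eigenpair of the quadratic form

$$\operatorname{Hess}f_r(X)[\eta,\eta]=\nabla^2f(X)[\eta,\eta]+2\langle G_\perp(X),U_p\Sigma^{-1}V_p^T\rangle$$

on a space of dimension $(m+n-r)r$.

The theorems assume exact linear algebra, but line 6 tolerates a gap. Suppose that the eigensolver either finds a vector with Rayleigh quotient at most $-\gamma$, or certifies that the smallest eigenvalue exceeds $-2\gamma$. Then Theorem 5 holds, by the same proof, with $2\gamma$ in place of $\gamma$ in its second-order conclusions.

## 6 Application

Consider the test problem of [ZHG+16],

$$\min_{X\in\mathbb R^{m\times n}_{\le k}}\|A-X\|_W^2,\qquad\|B\|_W^2=\operatorname{vec}(B)^TW\operatorname{vec}(B),$$

where $A\ne0$ and $W$ is symmetric positive definite. Global minimization is NP-hard [GG11]. Let $w$ be the smallest eigenvalue of $W$ and $\kappa$ its condition number. For this problem, the whole perturbation in (2) can be moved into the data.

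**Corollary 10.** *Let $0<\delta\le1$. In $O(k\kappa^2\delta^{-2}\log^2(2\kappa/\delta))$ iterations, Algorithm 2, applied to the cost $\tilde f$ below, computes a strict local minimizer of $\|A'-\cdot\|_W^2$ on $\mathbb R^{m\times n}_{\le k}$, for some $A'$ with $\|A'-A\|\le\delta\|A\|$. The implied constant is absolute.*

*Proof.* Take

$$\epsilon=\frac{\delta w\|A\|}2,\qquad\gamma=\frac{\delta w}{2\sqrt\kappa},\qquad\tilde f(Y)=\|A-Y\|_W^2-\frac\gamma2\|A-Y\|^2,$$

with $X_0=0$ and $\epsilon_2=0$. Then $\tilde f(Y)\ge\frac34w\|A-Y\|^2$. Assumption 1 holds with $L=2\kappa w$, $f_{\rm low}=0$ and any $\rho>0$. Choose $\rho$ so small that the first term of the maximum in (10) dominates. Since

$$\Delta=\tilde f(0)+\epsilon^2/\gamma\le\tfrac32\kappa w\|A\|^2,$$

the iteration bound follows. Property 3 of Theorem 5 gives $\tilde f(X)\le\Delta$ for the output $X$, and so $\|A-X\|\le\sqrt{2\kappa}\,\|A\|$.

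By property 1, $X$ is a strict local minimizer of $\tilde f(Y)+\langle C,Y-X\rangle+\frac\gamma2\|Y-X\|^2$. This quadratic has Hessian $2W$, and its gradient at $A$ is $C+\gamma(A-X)$. Up to a constant, it therefore equals $\|A'-Y\|_W^2$, where

$$\operatorname{vec}(A')=\operatorname{vec}(A)-\tfrac12W^{-1}\operatorname{vec}\big(C+\gamma(A-X)\big).$$

Finally, $\|A'-A\|\le(\epsilon+\gamma\sqrt{2\kappa}\,\|A\|)/(2w)\le\delta\|A\|$. □

No assumption is made on the rank of $A$ or on the gaps between its singular values.

## 7 Conclusions and perspectives

For costs that are bounded below and have a Lipschitz gradient and Hessian, a rank-adaptive method can guarantee local minimality on $\mathbb R^{m\times n}_{\le k}$ up to a small backward error. The iteration bound is free of the dimensions and of the curvature of the fixed-rank manifolds, and the evaluation bound has optimal order. Without the tilt, the task is as hard as the clique problem.

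We do not know whether the factor $k\log^2(40L/\gamma)$ in (10) can be removed. Other open points are the adaptive estimation of $L$ and $\rho$, and non-transversal manifolds such as spaces of Hankel matrices. The constants have not been optimized, and the method has not been tested numerically.
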